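# NORMAL DRIFT UNDER A VELOCITY PENALTY: A WORST-CASE CUBE-ROOT LAW FOR EXACTLY PRETRAINED FLOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Post-training of flow models is often regularized by the squared difference between the new and pretrained velocities. We ask how much this penalty limits Normal Fréchet Drift (NFD), the expected squared distance from outputs to the reference support. We assume that the pretrained velocity is exact for a compactly supported law, that sampling runs in continuous time, and that the penalty is evaluated along post-trained trajectories. With a finite penalty, the ODE sampler can miss the support only by approaching critical points of its distance function. If these points stay away from the support, as they do for every compact smooth manifold, a penalty $K$ permits NFD at most $K^{1/3-o(1)}$ as $K\to0$. This bound does not depend on the ambient dimension, the reference density, or the regularity of the new velocity. The exponent is attained whenever the support is also disconnected or has a bottleneck. On every closed manifold, every positive budget permits positive drift. For stochastic samplers with regular noise schedules, an integral test guarantees that a finite penalty forces zero drift. The test is sharp when critical points exist and the reference law satisfies a lower mass bound.

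## 1 INTRODUCTION

Reward optimization can move a generator's outputs off its pretrained manifold (Han et al., 2026). Anonymous (2027) introduced NFD to measure this effect and found that regularization reduces it without removing it. In their experiments, FlowDPO with a KL term scores 0.064, against 0.028 for the pretrained model. This leaves a quantitative question: *how much normal drift does a given regularization budget allow?*

For a true KL divergence between output laws, the answer is none, because a finite divergence preserves the support. Deterministic flow samplers instead use a penalty on the velocity. Standard stability estimates for this penalty grow exponentially in the Lipschitz constant of the velocity. On manifold data that constant is unbounded near the end of sampling, so these estimates say nothing about the final output.

We answer the question for exactly pretrained flows. The relevant geometry already appears in Anonymous (2027), as a failure of estimation. At the midpoint between two lines, or at the center of their flower curve, the nearest reference points average to the query. A mean-centered estimator then reports a *false zero*. The pretrained denoiser is also an average of nearby reference points, and it fails at the same places. A post-trained model can hold outputs there at little cost.

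Our contributions are:

1. **Where outputs can go.** A finite penalty confines limiting outputs to the support and the critical points of its distance function. Under a lower mass bound, every such point is reachable (Thm. 1).
2. **How much drift is possible.** For supports with positive weak feature size, NFD is at most $K^{1/3-o(1)}$, independently of the ambient dimension (Thm. 2). Homology gives lower bounds (Thm. 4), which match in exponent for supports that are disconnected or have a bottleneck (Cor. 5). Near-optimal reward maximization produces drift when the reward prefers the relevant critical points (Cor. 6).
3. **What prevents drift.** For the stochastic samplers of Sec. 3.6, we find the exact noise threshold at which a finite penalty forces zero NFD (Thm. 7).

## 2 RELATED WORK

**Regularized post-training.** The penalty studied here is the running cost of optimal-control guidance and fine-tuning (Wang et al., 2025; Liu et al., 2025a). Stochastic methods use weighted versions of it that equal a path KL divergence (Domingo-Enrich et al., 2025; Liu et al., 2025b). Han et al. (2026) prove that a small gradient step causes drift if its effect on the endpoint has a normal component. They do not relate the amount of drift to a penalty budget.

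**Support recovery.** Wan et al. (2025) prove almost-everywhere convergence of the exact flow for manifold data. Pidstrigach (2022) uses Girsanov's theorem to show that stochastic samplers preserve the support under suitable score errors. Thm. 7(a) extends that idea to noise levels at which the path divergence may be infinite. Alieva et al. (2026) obtain support recovery for stochastic samplers with large relative score errors, and Cao et al. (2026) study support under guidance. Aithal et al. (2024) observe outputs lying between modes.

**Stability of flows.** Albergo & Vanden-Eijnden (2023) and Benton et al. (2024) bound Wasserstein error under Lipschitz assumptions. Cont (2026) gives a logarithmic estimate for Sobolev velocities away from the data endpoint. Chewi et al. (2026) prove stability of the flow map with respect to regular target laws. We know of no earlier rate for terminal normal drift under arbitrary square-integrable velocity changes. The exponent $1/3$ also appears, through a similar balance, for pushforwards by optimal transport maps (Carlier et al., 2025).

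**Geometric tools.** We use critical points of distance functions (Grove & Shiohama, 1977; Chazal & Lieutier, 2005) and the retract principle of Ważewski (1947). Lemma 11 is a Gaussian-weighted form of the continuous Kneser–Poulsen theorem (Csikós, 1998). Its proof uses the averaged velocity field that Aishwarya & Li (2025) use for entropy. Applying Gaussian isoperimetry to a partition of seeds, as in Prop. 9, follows Fawzi et al. (2018).

## 3 NORMAL DRIFT UNDER A VELOCITY PENALTY

### 3.1 DEFINITION OF THE DRIFT FRONTIER

Let $\mu$ be a probability measure on $\mathbb R^d$ with compact support $\mathcal M$ of diameter $R>0$. Let $\gamma$ be the standard Gaussian measure, and let $X\sim\mu$ and $g\sim\gamma$ be independent. The pretrained velocity is
$$v_0(s,z)=\mathbb E[X-g\mid sX+(1-s)g=z],\qquad 0\le s<1.$$
A post-trained model solves $\dot z_s=v(s,z_s)$ from a seed $z_0=\xi\sim\gamma$. Its penalty is
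$$\mathrm{Pen}=\mathbb E\int_0^1|v(s,z_s)-v_0(s,z_s)|^2\,ds .$$

**Control form.** Put $t=s/(1-s)$, $y_t=z_s/(1-s)$ and $u_t=(1-s)(v-v_0)(s,z_s)$. Then $dy/dt=z+(1-s)v$, which gives
$$\dot y_t=D_t(y_t)+u_t,\qquad y_0=\xi,\qquad \mathrm{Pen}=\mathbb E\,\mathcal C,\qquad \mathcal C=\int_0^\infty|u_t|^2dt. \tag{1}$$
Here $D_t(y)=\mathbb E[X\mid tX+g=y]$ is the denoiser. We write $\phi_t$ for the flow of (1) with $u=0$. We also set $x_t=y_t/t$, which has the same limit points as $z_s$.

A *control* is any measurable function $u_t(\xi)$. Our upper bounds hold for all controls. Our lower bounds on the frontier below are attained by smooth velocity fields.

**Definition 1** (Drift frontier). For a control with finite penalty, let
$$\mathrm{NFD}(u)=\lim_{t\to\infty}\mathbb E\,d_{\mathcal M}^2(x_t),\qquad \Phi(K)=\sup\{\mathrm{NFD}(u):\mathrm{Pen}(u)\le K\}.$$

The limit exists by Thm. 1. When trajectories converge, it is the ideal NFD of Anonymous (2027) in the sampler's state space.

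### 3.2 WHERE OUTPUTS CAN GO

Let $\Pi(x)$ be the set of nearest points to $x$ in $\mathcal M$. The *critical set* and the *weak feature size* are
$$\mathrm{Crit}=\{x\notin\mathcal M:x\in\operatorname{conv}\Pi(x)\},\qquad \tau=\inf_{x\in\mathrm{Crit}}d_{\mathcal M}(x).$$
A critical point has several nearest points, so $\tau$ is at least the reach. Thus $\tau>0$ for finite sets and for compact $C^2$ manifolds. Two of our statements also use a lower mass bound: for some $c_0,m>0$,
$$\mu(B(a,r))\ge c_0r^m\quad\text{for all }a\in\mathcal M,\ 0<r\le1. \tag{M}$$

**Theorem 1** (Reachable outputs).

*(a) Along any trajectory with $\mathcal C<\infty$, the limit $d_\infty=\lim_t d_{\mathcal M}(x_t)$ exists, and every limit point of $x_t$ lies in $\mathcal M\cup\mathrm{Crit}$. If the penalty is finite, then $\mathrm{NFD}(u)=\mathbb E\,d_\infty^2$.*

*(b) Assume (M). For every $x^*\in\mathcal M\cup\mathrm{Crit}$, some velocity field with finite penalty, affine in space, sends every seed to $x^*$.*

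### 3.3 UPPER BOUND

Let $w=\mathbb E\max_{a\in\mathcal M}\langle g,a\rangle$ be the Gaussian width of the support. For a closed manifold, Dudley's entropy bound controls $w$ by the diameter, reach, volume and intrinsic dimension.

**Theorem 2** (Cube-root upper bound). *Assume $\tau>0$. There is a constant $C$, depending only on $R$, $\tau$ and $w$, such that*
$$\Phi(K)\le K^{1/3}\exp\!\Big(C\sqrt{\log(1/K)}\Big)\qquad\text{for }0<K\le 1/e .$$
*In the same range, $\Phi(K)\le C'K^{1/3}\log^{d/2}(1/K)$, with $C'$ depending only on $R$, $\tau$ and $d$.*

The proof follows trajectories up to time $T\asymp\sqrt{\log(1/K)}$. Grönwall's inequality bounds the Lipschitz constant of $\phi_T$ by $e^{R^2T^2/2}$. At that time this is a power of $1/K$, which would destroy the exponent. We replace it by an average bound whose logarithm is linear in $T$.

**Proposition 3** (Average sensitivity of the pretrained flow). *For every compactly supported $\mu$, all $T,r>0$ and every unit vector $e$,*
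$$\mathbb E\sup_{\xi',\xi''\in B(\xi,r)}\langle\phi_T(\xi')-\phi_T(\xi''),e\rangle\le 2rW_T,\qquad\text{where }W_T\le\min\{e^{Tw},\,C_d(1+TR)^d\}.$$

The quantity $W_T$ is defined in App. A.

### 3.4 LOWER BOUND

Write $U_\rho=\{x:d_{\mathcal M}(x)<\rho\}$, with $U_\infty=\mathbb R^d$. Homology is singular homology with coefficients in $\mathbb Z/2$.

**Theorem 4** (Topology permits drift). *Suppose $H_q(U_{\rho_1},U_{\rho_0})\ne0$ for some $1\le q\le d$ and $0<\rho_0<\rho_1\le\infty$. There are $c,C>0$, depending on $\mu$ and these parameters, with the following property. For every small $K>0$, some smooth velocity field $v$ satisfies*
$$\mathrm{Pen}\le K,\qquad \mathrm{NFD}\ge cK^{q/(q+2)},\qquad \|v-v_0\|_\infty\le CK^{1/(q+2)},\qquad \|\nabla_z(v-v_0)\|\le C(1-s)^{-3}.$$
*Its penalty is also at most $K$ when evaluated along pretrained trajectories.*

The last derivative bound has the same order as the general bound on $\nabla_zv_0$.

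A *bottleneck* is a pair of distinct points $a_0,a_1\in\mathcal M$ with two properties. The pair is a strict local minimum of $|a-a'|$ on $\mathcal M\times\mathcal M$. The closed ball with diameter $[a_0,a_1]$ contains no other point of $\mathcal M$. The neck of a dumbbell curve is an example.

**Corollary 5** (Cube-root law).

*(a) If $\mathcal M$ is disconnected or has a bottleneck, Thm. 4 applies with $q=1$. If also $\tau>0$, then*
$$\lim_{K\to0}\frac{\log\Phi(K)}{\log K}=\frac13 .$$

*(b) If $\mathcal M$ is a closed $C^2$ manifold of dimension $m\ge1$, Thm. 4 applies with $q=m+1$. Hence $\Phi(K)\ge cK^{(m+1)/(m+3)}$ for small $K$.*

In case (a), the exponent has a simple reading. A fraction of order $r$ of the seeds can be captured at cost $r^2$ each. The drift is then of order $r$, and the penalty is of order $r^3$.

### 3.5 REWARD MAXIMIZATION

For a bounded continuous reward $f$ and a weight $\beta>0$, consider
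$$J_\beta(u)=\mathbb E\limsup_{t\to\infty}f(x_t)-\beta\,\mathrm{Pen}(u).$$

**Corollary 6** (Near-optimal controls drift). *Assume $\tau>0$ and the hypothesis of Thm. 4. Suppose that, for some $\Delta>0$, we have $f\ge\max_{\mathcal M}f+\Delta$ at all critical points with $\rho_0\le d_{\mathcal M}<\rho_1$. If $J_\beta(u^\beta)\ge\sup_uJ_\beta(u)-o(\beta^{-q/2})$, then as $\beta\to\infty$,*
$$c\,\beta^{-q/2}\le\mathrm{NFD}(u^\beta)\le\beta^{-1/2+o(1)} .$$

In contrast, the optimum under a true KL penalty is proportional to $e^{f/\beta}\mu$ and has zero NFD for every $\beta$.

### 3.6 THE NOISE THRESHOLD

Let $\alpha:[0,\infty)\to(0,\infty)$ be continuous and nonincreasing, with $t\alpha(t)$ bounded. The stochastic sampler for the post-trained denoiser $\widehat D_t=D_t(y_t)+u_t$ is
$$dy_t=\big[\widehat D_t+\alpha(t)(t\widehat D_t-y_t)\big]dt+\sqrt{2\alpha(t)}\,dB_t,\qquad y_0\sim\gamma. \tag{2}$$
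For $u=0$ it has the same marginals as the ODE. In flow time $s$, its noise term is $\sqrt{2\alpha}$ times a Brownian increment. Controls are now progressively measurable, and the penalty $\mathbb E\int|u_t|^2dt$ is evaluated along (2).

**Theorem 7** (Integral test).

*(a) If $\int_0^\infty t\alpha(t)\,dt=\infty$, every control with finite penalty satisfies $\mathbb E\,d^2_{\mathcal M}(x_t)\to0$.*

*(b) If the integral is finite and (M) holds, then for each $x^*\in\mathrm{Crit}$ some affine denoiser with finite penalty satisfies $\mathbb E|x_t-x^*|^2\to0$.*

For $\alpha=\eta(1-s)^\kappa$ with $\eta>0$ and $\kappa\ge1$, the integral diverges exactly when $\kappa\le2$. The amplitude $\eta$ may be arbitrarily small. The guarantee requires keeping the noise during generation.

## 4 CONTROLLED GEOMETRIES

We work out two families analytically.

**Spheres.** For each $q$, the exponent in Thm. 4 cannot be improved in general.

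**Proposition 8.** *If $\mu$ is uniform on a unit sphere $S^m\subset\mathbb R^d$, with $m\ge0$, then $\Phi(K)\asymp K^{(m+1)/(m+3)}$ as $K\to0$.*

**Many modes.** A reference with many modes needs only a small budget to drift on almost all seeds.

**Proposition 9.** *Suppose $\mathcal M$ is a finite union of compact sets $\mathcal M_i$ at mutual distances at least $2\rho>0$, with $\mu(\mathcal M_i)\le1/N$ and $N\ge55$. Then for every $K>0$,*
$$\Phi(K)\ge\rho^2\left(1-\exp\Big(-\sqrt{K\log N/(1+4R)}\Big)\right).$$

For the uniform law on $N$ orthonormal vectors, $R=\sqrt2$ and $\tau=1/\sqrt2$. Any budget much larger than $1/\log N$ then removes almost all outputs from the support. Thus the dependence on $w$ in Thm. 2 cannot be dropped.

## 5 DISCUSSION AND CONCLUSION

For exactly pretrained flows on supports with positive weak feature size, a velocity penalty controls normal drift with worst-case exponent $1/3$. On a closed manifold, no positive budget excludes drift of the ODE sampler. Injected noise above the threshold of Thm. 7 does exclude it.

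Several questions remain open. For connected supports without a bottleneck, our bounds need not match. We have not determined whether the subpolynomial factor in Thm. 2 is necessary, and its constants are too large for numerical certification.

The upper bound needs the on-policy penalty, so it does not directly cover offline FlowDPO. We do not analyze learned pretrained velocities or time discretization. A Lipschitz encoder preserves the upper bound up to its squared Lipschitz constant, but it may hide the drift exhibited by the lower bounds.

## A NOTATION AND PRELIMINARIES

Balls are open, and $A^r$ is the open $r$-neighborhood of $A$. Translating $\mu$ by $a$ adds $ta$ to $y_t$ and changes nothing else. Except in App. B.9, we therefore assume $0\in\mathcal M$, so that $|a|\le R$ on $\mathcal M$.

**The pretrained flow.** The posterior at $(t,y)$ is proportional to $e^{t\langle y,a\rangle-t^2|a|^2/2}\mu(da)$. Its mean is $D_t(y)\in\operatorname{conv}\mathcal M$, and its covariance $\Sigma$ satisfies
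$$\nabla D_t=t\Sigma,\qquad 0\preceq\Sigma\preceq R^2I.$$
Thus $D_t$ is smooth and monotone, and $\phi_t$ is a diffeomorphism with
$$|\xi-\xi'|\le|\phi_t(\xi)-\phi_t(\xi')|\le e^{R^2t^2/2}|\xi-\xi'|. \tag{3}$$
The density $p_t$ of $tX+g$ solves the continuity equation with velocity $D_t$. Hence $\phi_t(\xi)$ has density $p_t$. Also $\nabla\log p_t(y)=tD_t(y)-y$, so (2) with $u=0$ has marginals $p_t$.

**The Wills functional.** Define
$$\omega_T(y)=(2\pi)^{-d/2}e^{-d(y,\,T\operatorname{conv}\mathcal M)^2/2},\qquad W_T=\int\omega_T .$$
The inequality of McMullen (1991) and Vitale (1996) states that $\mathbb E\sup_{h\in A}e^{\langle g,h\rangle-|h|^2/2}\le\exp(\mathbb E\sup_{h\in A}\langle g,h\rangle)$ for compact convex $A$. With $A=T\operatorname{conv}\mathcal M$, it gives $W_T\le e^{Tw}$. Comparison with a ball gives $W_T\le C_d(1+TR)^d$.

**Gaussian inequalities.** Let $\Psi$ be the standard normal tail function. We use three classical facts (Ledoux & Talagrand, 1991).

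- If $\gamma(A)=\Psi(z)$, then $\gamma(A^r)\ge\Psi(z-r)$.
- An $R$-Lipschitz function of $g$ exceeds its mean by $R\sqrt{2\Lambda}$ with probability at most $e^{-\Lambda}$.
- The set $\mathcal M$ contains an $\eta$-net of size at most $\exp(Cw^2/\eta^2)$, with $C$ absolute (Sudakov).

## B THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1(a)

For a fixed vector $g$, put $G=\max_{a\in\mathcal M}|\langle g,a\rangle|$ and
$$F_t^g(x)=-\frac1{t^2}\log\int\exp\Big(-\frac{t^2}2|x-a|^2-t\big(G-\langle g,a\rangle\big)\Big)\mu(da).$$
We write $F_t=F_t^0$. The shift by $g$ is needed only in Thm. 2, where it removes the dependence on $d$.

**Lemma 10** (Lyapunov function). *As $t\to\infty$, $F_t^g$ decreases to $d_{\mathcal M}^2/2$, locally uniformly. For $a\in\mathcal M$ and $\eta>0$,*
$$F_t^g(x)\le\frac{(|x-a|+\eta)^2}2+\frac{2G}t+\frac1{t^2}\log\frac1{\mu(B(a,\eta))}. \tag{4}$$
*Along (1), the point $\tilde x_t=(y_t-g)/t$ satisfies*
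$$t\,\dot{\tilde x}_t=-\nabla F_t^g(\tilde x_t)+u_t,\qquad \frac d{dt}F_t^g(\tilde x_t)\le\frac{|u_t|^2-|\nabla F_t^g(\tilde x_t)|^2}{2t}. \tag{5}$$

*Proof.* The Gibbs variational formula gives
$$F_t^g(x)=\min_\nu\Big\{\tfrac12\mathbb E_\nu|x-a|^2+\tfrac1t\mathbb E_\nu\big(G-\langle g,a\rangle\big)+\tfrac1{t^2}\mathrm{KL}(\nu\|\mu)\Big\}.$$
The minimizer is the posterior at $(t,tx+g)$. All three terms are nonnegative, so $F_t^g$ is nonincreasing in $t$ and at least $d_{\mathcal M}^2/2$.

Taking $\nu$ to be $\mu$ conditioned on $B(a,\eta)$ proves (4). This gives pointwise convergence, and Dini's theorem makes it locally uniform.

Differentiation gives $\nabla F_t^g(x)=x-D_t(tx+g)$, which proves the first part of (5). The second part follows from $\partial_tF_t^g\le0$ and $\langle b,u\rangle-|b|^2\le(|u|^2-|b|^2)/2$. □

*Proof of Thm. 1(a).* For $t\ge1$ we have $|x_t|\le R+|\xi|+\sqrt{\mathcal C}$. By (5), the nonnegative function
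$$F_t(x_t)+\int_t^\infty\frac{|u_{t'}|^2}{2t'}\,dt'$$
is nonincreasing, so it converges. Locally uniform convergence of $F_t$ shows that $d_\infty$ exists and that $F_t(x_t)\to d_\infty^2/2$. Dominated convergence gives $\mathrm{NFD}=\mathbb E\,d_\infty^2$.

Equation (5) also gives $\int_1^\infty|\nabla F_t(x_t)|^2\,dt/t<\infty$. Suppose $x_{t_n}\to x^*$ with $t_n\to\infty$. By Cauchy–Schwarz, $\int_{t_n}^{2t_n}|\dot x_t|\,dt\to0$. We can therefore choose $t_n'\in[t_n,2t_n]$ with $x_{t_n'}\to x^*$ and $\nabla F_{t_n'}(x_{t_n'})\to0$.

Let $\nu_n$ be the posteriors at these times. Their means tend to $x^*$. By the Gibbs formula,
$$\tfrac12\mathbb E_{\nu_n}|x_{t_n'}-a|^2\le F_{t_n'}(x_{t_n'})\to\tfrac12d_{\mathcal M}^2(x^*).$$
Any weak limit of $\nu_n$ is thus carried by $\Pi(x^*)$ and has mean $x^*$. Hence $x^*\in\operatorname{conv}\Pi(x^*)$. □

We record two consequences. Critical points lie in $\operatorname{conv}\mathcal M$, so
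$$d_\infty=0\quad\text{or}\quad\tau\le d_\infty\le R. \tag{6}$$
Since $\tilde x_t-x_t\to0$, integrating (5) gives, for every $g$ and $T>0$,
$$\tfrac12d_\infty^2\le F_T^g\Big(\frac{y_T-g}T\Big)+\frac{\mathcal C}{2T}. \tag{7}$$

### B.2 PROOF OF THEOREMS 1(b) AND 7(b)

**A curve with finite cost.** Let $x^*\in\operatorname{conv}\Pi(x^*)$ and $\rho=d_{\mathcal M}(x^*)$. Write $x^*=\sum_i\lambda_ia_i$ as a convex combination of nearest points. For every $x$,
$$d_{\mathcal M}^2(x)\le\sum_i\lambda_i|x-a_i|^2=\rho^2+|x-x^*|^2 .$$
By (M) and (4) with $\eta=t^{-2}$, for $t\ge2$,
$$e_t:=\sup_{|x|\le3R}\big(F_t(x)-\tfrac12d_{\mathcal M}^2(x)\big)=O(t^{-2}\log t).$$

The Hessian of $F_t$ is $I-t^2\Sigma$. So $F_t(x)-|x-x^*|^2$ is strongly concave and has a unique maximizer $x_t^*$, smooth in $t$. It satisfies
$$\nabla F_t(x_t^*)=2(x_t^*-x^*),\qquad\text{equivalently}\qquad x_t^*+D_t(tx_t^*)=2x^*. \tag{8}$$
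In particular $|x_t^*|\le3R$. Comparing its value with the value at $x^*$,
$$\tfrac12\rho^2\le F_t(x^*)\le F_t(x_t^*)-|x_t^*-x^*|^2\le\tfrac12\rho^2+e_t-\tfrac12|x_t^*-x^*|^2 .$$
Thus $|x_t^*-x^*|$ and $|\nabla F_t(x_t^*)|$ are $O(t^{-1}\sqrt{\log t})$.

Put $\psi(a)=|x_t^*-a|^2/2$, and take moments under the posterior at $(t,tx_t^*)$. Differentiating (8) gives
$$(I+t^2\Sigma)\,\dot x_t^*=2t\operatorname{Cov}(a,\psi).$$
By Cauchy–Schwarz, $\operatorname{Cov}(a,\psi)=\Sigma^{1/2}b$ for some $b$ with $|b|\le\operatorname{sd}(\psi)$. Since $\|(I+t^2\Sigma)^{-1}t\Sigma^{1/2}\|\le1/2$, we obtain $|\dot x_t^*|\le\operatorname{sd}(\psi)$.

The posterior has density $e^{-t^2(\psi-F_t(x_t^*))}$ with respect to $\mu$. Hence $\psi-F_t(x_t^*)$ exceeds $\lambda>0$ with probability at most $e^{-t^2\lambda}$. It is also at least $-e_t$. Therefore $\operatorname{sd}(\psi)\le e_t+\sqrt2\,t^{-2}$.

Set $\bar y_t=tx_t^*$ for $t\ge2$, and extend it smoothly to $[0,2]$. For $t\ge 2$,
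$$\bar u_t:=\dot{\bar y}_t-D_t(\bar y_t)=t\dot x_t^*+\nabla F_t(x_t^*)=O(t^{-1}\log t).$$
So $\bar u$ is square integrable.

**Following the curve.** We treat both theorems together, allowing $\alpha\equiv0$. Define the affine denoiser $\widehat D_t$ by
$$(1+t\alpha)\widehat D_t(y)=\dot{\bar y}_t+\alpha y-(1+t)(y-\bar y_t).$$
Then $\varepsilon_t=y_t-\bar y_t$ solves $d\varepsilon_t=-(1+t)\varepsilon_t\,dt+\sqrt{2\alpha}\,dB_t$. Its second moment $V$ obeys $\dot V=-2(1+t)V+2d\alpha$. Hence
$$\frac d{dt}\big[(1+t)V\big]\le-(1+t)^2V+2d(1+t)\alpha .$$
Since $\int(1+t)\alpha<\infty$, the function $V$ is bounded and $\int(1+t)^2V<\infty$.

The control $u_t=\widehat D_t(y_t)-D_t(y_t)$ satisfies
$$(1+t\alpha)u_t=\bar u_t+\alpha\big(\bar y_t-tD_t(\bar y_t)\big)+(\alpha-1-t)\varepsilon_t-(1+t\alpha)\big(D_t(y_t)-D_t(\bar y_t)\big).$$
For $t\ge2$, the second term equals $t\alpha\nabla F_t(x_t^*)$, which is square integrable. The last two terms are $O((1+t)|\varepsilon_t|)$. So the penalty is finite.

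Finally, $x_t=x_t^*+\varepsilon_t/t\to x^*$ in $L^2$. When $\alpha\equiv0$, the convergence holds for every seed. □

### B.3 PROOF OF PROPOSITION 3

**Lemma 11** (Gaussian Kneser–Poulsen inequality). *For every $A\subset\mathbb R^d$ and $r,T>0$,*
$$\gamma(A^r)\le\int_{(\phi_T(A))^r}\omega_T .$$

*Proof.* By taking a countable dense subset and using monotone convergence, we may assume that $A=\{\xi_i\}$ is finite. Put $y_i(t)=\phi_t(\xi_i)$. For $\lambda>0$, define
$$\Gamma_t(y)=\sum_ie^{\lambda(r^2-|y-y_i(t)|^2)/2},\qquad b_t(y)=\sum_i\pi_i\,\dot y_i(t),$$
where $\pi_i$ is the $i$th term of $\Gamma_t(y)$ divided by $\Gamma_t(y)$.

Direct differentiation gives $\partial_t\Gamma+\operatorname{div}(\Gamma b)=0$ and
$$\operatorname{div}b=\frac\lambda2\sum_{i,j}\pi_i\pi_j\langle\dot y_i-\dot y_j,\,y_i-y_j\rangle\ge0 .$$
The inequality is the monotonicity of $D_t$.

The field $b$ is smooth and takes values in $\operatorname{conv}\mathcal M$. Its time-$T$ flow $\Theta$ is therefore a diffeomorphism, and its Jacobian determinant $J$ satisfies
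$$J\ge1,\qquad(\Gamma_T\circ\Theta)\,J=\Gamma_0,\qquad\Theta(y)-y\in T\operatorname{conv}\mathcal M .$$
The last property shows that $\omega_T(\Theta(y))$ is at least the Gaussian density at $y$. Changing variables,
$$\int\min(\Gamma_T,1)\,\omega_T=\int\min(\Gamma_0,J)\,(\omega_T\circ\Theta)\ge\int\min(\Gamma_0,1)\,d\gamma .$$
As $\lambda\to\infty$, $\min(\Gamma_t,1)$ converges almost everywhere to the indicator of $\bigcup_iB(y_i(t),r)$. Dominated convergence completes the proof. □

*Proof of Prop. 3.* Put $h=\langle\phi_T,e\rangle$. The set $h(B(\xi,r))$ is an interval whose length is the supremum in the statement. It contains a number $b$ exactly when $\xi\in(h^{-1}(b))^r$. Also $\phi_T(h^{-1}(b))$ is the hyperplane $\{y:\langle y,e\rangle=b\}$. By Fubini's theorem and Lemma 11, the expected length is
$$\int_{\mathbb R}\gamma\big((h^{-1}(b))^r\big)\,db\le\int_{\mathbb R}\int\mathbf 1\{|\langle y,e\rangle-b|<r\}\,\omega_T(y)\,dy\,db=2rW_T .\qquad\square$$

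### B.4 PROOF OF THEOREM 2

If $\mathrm{Crit}$ is empty, then $\Phi=0$. Otherwise $\tau\le R$. Fix $0<\epsilon<1$ and set
$$\eta=\tau/7,\qquad\Lambda=\log(1/\epsilon),\qquad T=\frac{1+w+R\sqrt{2\Lambda}}{\eta^2},\qquad r=\epsilon\sqrt T .$$
These choices give $\eta\sqrt T\ge1$, $r\le T\eta$ and $\Lambda\le T^2\eta^2$. Let $\mathcal N\subset\mathcal M$ be an $\eta$-net of minimal size $n$. We claim that every control satisfies
$$\mathbb P(d_\infty>0,\ \mathcal C<\epsilon^2)\le\epsilon\,\big(2+n+nRW_T/\eta\big). \tag{9}$$

**Three likely events.** Draw $X$ from the posterior at $(T,\phi_T(\xi))$, and put $g=\phi_T(\xi)-TX$. Then $(X,g)\sim\mu\otimes\gamma$. Consider the following events.

1. $\max_{a\in\mathcal M}|\langle g,a\rangle|\le T\eta^2$. By Gaussian concentration, this fails with probability at most $2\epsilon$.
2. $\mu(B(X,2\eta))\ge\epsilon$. If this fails, $X$ lies in a net ball of mass less than $\epsilon$. That has probability at most $n\epsilon$.
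3. For each $a\in\mathcal N$, the oscillation of $\langle\phi_T,a\rangle$ on $B(\xi,r)$ is less than $2T\eta^2$. By Prop. 3 and Markov's inequality, this fails with probability at most $nRrW_T/(T\eta^2)\le\epsilon\,nRW_T/\eta$.

Assume that all three hold and that $\mathcal C<\epsilon^2$. We show that $d_\infty=0$.

**Up to time $T$.** The point $\zeta_t=\phi_t^{-1}(y_t)$ satisfies $\dot\zeta_t=(\nabla\phi_t)^{-1}u_t$. By (3),
$$|\zeta_T-\xi|\le\int_0^T|u_t|\,dt\le\sqrt{T\mathcal C}<r .$$
Put $\delta=(y_T-\phi_T(\xi))/T$. Since $y_T=\phi_T(\zeta_T)$, event 3 gives $|\langle\delta,a\rangle|<2\eta^2$ for all $a\in\mathcal N$.

Integrating (1) shows that $\delta$ lies within $r/T\le\eta$ of $\operatorname{conv}\mathcal M-\operatorname{conv}\mathcal M$. Therefore
$$|\delta|^2\le\max_{a,a'\in\mathcal M}\langle\delta,a-a'\rangle+\eta|\delta|\le2\max_{a\in\mathcal N}|\langle\delta,a\rangle|+3\eta|\delta|<4\eta^2+3\eta|\delta| .$$
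It follows that $|\delta|<4\eta$.

**After time $T$.** We have $(y_T-g)/T=X+\delta$. Apply (4) with the ball $B(X,2\eta)$, using events 1 and 2:
$$F_T^g(X+\delta)\le\tfrac12(6\eta)^2+2\eta^2+\Lambda/T^2\le21\eta^2 .$$
Also $\mathcal C/T\le1/T\le\eta^2$. By (7), $d_\infty^2\le43\eta^2<\tau^2$. Then (6) forces $d_\infty=0$, which proves (9).

**Conclusion.** By (6) and Markov's inequality, a control with penalty at most $K$ satisfies
$$\mathrm{NFD}\le R^2\big[K/\epsilon^2+\epsilon\,(2+n+nRW_T/\eta)\big].$$
Take $\epsilon=K^{1/3}$. The bounds $W_T\le e^{Tw}$ and $n\le e^{Cw^2/\eta^2}$ give the first assertion. The bounds $W_T\le C_d(1+TR)^d$ and $w\le R\sqrt d$ give the second. □

### B.5 PROOF OF THEOREM 4

**Many seeds miss the support.** Represent a nonzero class in $H_q(U_{\rho_1},U_{\rho_0})$ by a chain $\sigma$ of finitely many affine simplices. This is possible because both sets are open. Write $|\sigma|$ and $|\partial\sigma|$ for the supports.

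By compactness and Lemma 10, there are $\eta>0$ and $T\ge1$ such that
$$F_T<\rho_1^2/2\ \text{ on }|\sigma|^{2\eta},\qquad F_T<\rho_0^2/2\ \text{ on }|\partial\sigma|^{2\eta}.$$
For $t\ge T$, let $\Theta_t(x)=\phi_t(\phi_T^{-1}(Tx))/t$. This is the uncontrolled trajectory through $x$ at time $T$. By (5), $F_t(\Theta_t(x))$ is nonincreasing, and it dominates $d_{\mathcal M}^2(\Theta_t(x))/2$. Consequently, for $|h|<\eta$, each chain $\Theta_t(\sigma+h)$ represents the same nonzero relative class.

Suppose that every $x\in|\sigma|+h$ had $F_t(\Theta_t(x))<\rho_0^2/2$ at some time. By monotonicity and compactness, one time would work for all $x$. The chain would then lie in $U_{\rho_0}$, contradicting that its class is nonzero.

Thus every translate $|\sigma|+h$ meets the set
$$E=\{x\in|\sigma|^\eta:\ \rho_0\le\lim_td_{\mathcal M}(\Theta_t(x))<\rho_1\}.$$
Equivalently, $B(0,\eta)\subset E-|\sigma|$. The set $|\sigma|$ is covered by $O(r^{-q})$ balls of radius $r$. Comparing volumes, covering $E$ requires at least $cr^{q-d}$ such balls.

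The map $x\mapsto\phi_T^{-1}(Tx)$ is bi-Lipschitz. Hence, for all small $r$ and a smaller $c$, we can choose exactly $n=\lceil cr^{q-d}\rceil$ seeds $\xi_i$ with three properties. They lie in a fixed bounded set. They are pairwise at least $4r$ apart. Their uncontrolled trajectories have $\rho_0\le d_\infty<\rho_1$.

**Capturing their neighbors.** Put $y_i(t)=\phi_t(\xi_i)$. Fix a smooth function $0\le\chi\le1$ that equals 1 on $B(0,1)$ and is supported in $B(0,2)$. Define
$$u_t(y)=\sum_i\chi\Big(\frac{y-y_i(t)}{re^{-t}}\Big)\big[D_t(y_i(t))-D_t(y)-(y-y_i(t))\big].$$
By (3), the terms have disjoint supports. Therefore
$$|u_t|\le2r(1+R^2t)e^{-t},\qquad\|\nabla u_t\|\le C(1+R^2t).$$
Since $(v-v_0)(s,z)=(1+t)\,u_t((1+t)z)$, we get $\|v-v_0\|_\infty\le Cr$ and the stated derivative bound. Every trajectory has cost at most $Cr^2$.

If $\xi\in B(\xi_i,r)$, the solution is $y_t=y_i(t)+e^{-t}(\xi-\xi_i)$. It has the same limit points as the trajectory from $\xi_i$. Hence $\mathrm{NFD}\ge c\,nr^d\ge cr^q$.

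If $\xi$ lies outside all the balls $B(\xi_i,2r)$, then by (3) its pretrained trajectory never meets the support of $u$. Such a seed costs nothing. So the penalty is at most $Cr^2\cdot nr^d\le Cr^{q+2}$, along either post-trained or pretrained trajectories. Choose $r$ so that $Cr^{q+2}=K$. □

### B.6 PROOF OF COROLLARY 5

We verify the homological hypothesis. The limit in (a) then follows from Thms. 2 and 4.

**Disconnected sets and closed manifolds.** We have $H_q(\mathbb R^d,U_\rho)\cong\widetilde H_{q-1}(U_\rho)$. If $\mathcal M$ is disconnected, so is $U_\rho$ for small $\rho$, which gives $q=1$. If $\mathcal M$ is a closed $C^2$ manifold, $U_\rho$ deformation retracts onto it for $\rho$ below the reach. The mod 2 fundamental class then gives $q=m+1$.

**Bottlenecks.** Let $x^*$ be the midpoint of the bottleneck, and let $\rho_0=|a_0-a_1|/2$. Choose disjoint compact neighborhoods $A_i\subset\mathcal M$ of $a_i$ such that $(a_0,a_1)$ is the unique closest pair in $A_0\times A_1$. On the closure of a small ball $B$ around $x^*$, we have $d_{\mathcal M}=\min(d_{A_0},d_{A_1})$.

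Let $E=\{x\in\overline B:d_{A_0}(x)=d_{A_1}(x)\}$. On $E$,
$$2d_{\mathcal M}=d_{A_0}+d_{A_1}\ge2\rho_0,$$
with equality only at $x^*$. We can therefore choose $\rho_1>\rho_0$ with $d_{\mathcal M}\ge\rho_1$ on $E\cap\partial B$. Write $U=U_{\rho_1}$. The set $E\cap U$ is closed in $U$, lies inside $B$, and misses $U_{\rho_0}$. Excision gives maps
$$H_1(U,U_{\rho_0})\to H_1(U,U\setminus E)\cong H_1\big(U\cap B,(U\cap B)\setminus E\big)\xrightarrow{\ \partial\ }H_0\big((U\cap B)\setminus E\big).$$

A short piece of $[a_0,a_1]$ centered at $x^*$ lies in $U\cap B$ and has both endpoints in $U_{\rho_0}$. The function $d_{A_0}-d_{A_1}$ has opposite signs at these endpoints, so they lie in different components of $(U\cap B)\setminus E$. The segment therefore has nonzero image, and $H_1(U,U_{\rho_0})\ne0$. □

### B.7 PROOF OF COROLLARY 6

Let $\theta=o(\beta^{-q/2})$ be the optimality gap, and let $d_\infty$ and $\mathcal C$ refer to $u^\beta$.

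**Lower bound.** Use the construction of App. B.5 with $r=c_1\beta^{-1/2}$, where $c_1$ is small enough that each trajectory costs at most $\Delta/(2\beta)$. The set $A=\bigcup_iB(\xi_i,r)$ has $\gamma(A)\ge c\beta^{-q/2}$. By Thm. 1(a), the constructed trajectories from $A$ earn reward at least $\max_{\mathcal M}f+\Delta$.

On $A\cap\{d_\infty=0\}$, replace $u^\beta$ by the constructed control. This improves the objective by at least $\Delta/2$ for each such seed. Hence that set has measure at most $2\theta/\Delta$. By (6), $\mathrm{NFD}\ge\tau^2(\gamma(A)-2\theta/\Delta)$.

**Upper bound.** Put $L=\sup f-\inf f$. On $\{\mathcal C\ge2L/\beta\}$, switching to the zero control gains at least $L$ per seed. So this event has probability at most $\theta/L$. On its complement, apply (9) with $\epsilon^2=2L/\beta$. □

### B.8 PROOF OF THEOREM 7(a)

Put $L=\sup_t(1+t\alpha(t))$. The control adds the drift $(1+t\alpha)u_t$ to (2). The law of a Brownian motion with adapted drift $b$ has relative entropy at most $\frac12\mathbb E\int|b|^2$ with respect to Wiener measure (Lehec, 2013). By data processing,
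$$\mathrm{KL}(\mathrm{Law}(y_t)\,\|\,p_t)\le h(t):=\frac{L^2}4\int_0^t\frac{\mathbb E|u_{t'}|^2}{\alpha(t')}\,dt' .$$
A finite penalty means that $\int\alpha\,dh<\infty$.

**The entropy is subquadratic along a sequence.** Suppose that $h(t)\ge ct^2$ for all $t\ge t_0$, with $c>0$. Let $t_\lambda=\sup\{t:\alpha(t)>\lambda\}$. Since $\alpha$ is nonincreasing and tends to zero,
$$\int\alpha\,dh=\int_0^{\alpha(0)}h(t_\lambda)\,d\lambda\ge c\int_0^{\alpha(0)}(t_\lambda^2-t_0^2)\,d\lambda=2c\int_0^\infty t\alpha(t)\,dt-ct_0^2\alpha(0)=\infty .$$
This is a contradiction, so $\liminf_th(t)/t^2=0$.

We have $t^2F_t(y/t)=-\log\big((2\pi)^{d/2}p_t(y)\big)$. Also $p_t(y)\le e^{-(|y|-tR)_+^2/2}$, so $\int p_t^{1/2}\le C(1+t)^d$. The Gibbs variational formula now gives
$$\tfrac12t^2\,\mathbb EF_t(x_t)\le h(t)+C+d\log(1+t).$$
Thus $\liminf_t\mathbb EF_t(x_t)=0$.

**From a sequence to the limit.** Equation (2) is equivalent to
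$$t\,dx_t=(1+t\alpha)\big(-\nabla F_t(x_t)+u_t\big)dt+\sqrt{2\alpha}\,dB_t .$$
Apply Itô's formula with $\partial_tF_t\le0$ and $\nabla^2F_t\preceq I$. Localization and Fatou's lemma give, for $t\ge T\ge1$,
$$\mathbb EF_t(x_t)\le\mathbb EF_T(x_T)+\int_T^\infty\Big(\frac{L\,\mathbb E|u_{t'}|^2}{4t'}+\frac{d\,\alpha(t')}{t'^2}\Big)dt' .$$
The integral tends to zero as $T\to\infty$. Therefore $\mathbb EF_t(x_t)\to0$, and $d_{\mathcal M}^2\le2F_t$ completes the proof. □

### B.9 PROOF OF PROPOSITION 8

The lower bound is Cor. 5. For the upper bound, center the sphere at the origin, which is its only critical point.

Let $\varrho_t$ be the norm of the projection of $y_t$ onto the span of the sphere. By symmetry, while $\varrho_t>0$,
$$\dot\varrho_t\ge A(t\varrho_t)-|u_t|,\qquad A(\lambda)=\frac{\mathbb E[X_1e^{\lambda X_1}]}{\mathbb E[e^{\lambda X_1}]},$$
where $X_1$ is one coordinate of $X$ in that span. The function $A$ is increasing, with $A(0)=0$ and $A'(0)>0$. Hence $A(\lambda)\ge c\min(\lambda,1)$ for $\lambda\ge0$.

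Suppose $\varrho_0\ge r$ and $\mathcal C\le\kappa^2r^2$, where $0<r\le1$. As long as $\varrho$ has stayed at least $r/2$,
$$\varrho_t\ge r\big(1+\tfrac c2(t-1)_+-\kappa\sqrt t\big).$$
For a small fixed $\kappa$, the right side exceeds $r/2$ at all times. The bound therefore holds forever, and $\liminf_t\varrho_t/t>0$. The origin is not a limit point, so $d_\infty=0$ by Thm. 1(a).

It follows that
$$\Phi(K)\le\mathbb P(\varrho_0<r)+\frac K{\kappa^2r^2}\le Cr^{m+1}+\frac K{\kappa^2r^2}.$$
Take $r=K^{1/(m+3)}$. □

### B.10 PROOF OF PROPOSITION 9

**Most seeds are near a failing seed.** Consider uncontrolled trajectories, and let $S$ be the set of seeds with $d_\infty\ge\rho$. Since $x_t$ has the law of $X+g/t$, we have $\gamma(S)=0$.

Let $A_i$ be the set of seeds for which $F_t(x_t)<\rho^2/2$ and $d_{\mathcal M_i}(x_t)<\rho$ at some time. By Lemma 10, such a trajectory then stays in $U_\rho$. By continuity it stays in $\mathcal M_i^\rho$, since these neighborhoods are disjoint. Thus the $A_i$ are disjoint open sets whose union is the complement of $S$.

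Fatou's lemma gives $\gamma(A_i)\le\mu(\mathcal M_i)\le1/N$. Write $\gamma(A_i)=\Psi(z_i)$. The bound $\Psi(z)\ge\frac z{1+z^2}(2\pi)^{-1/2}e^{-z^2/2}$ gives $\Psi(\sqrt{\log N})\ge1/N$ for $N\ge55$. Hence $z_i\ge\sqrt{\log N}$.

If $\xi\in A_i\setminus S^r$, the connected set $B(\xi,r)$ lies in $A_i$. By Gaussian isoperimetry,
$$\gamma(A_i\setminus S^r)\le\Psi(z_i+r)\le e^{-rz_i}\gamma(A_i).$$
Summing over $i$ gives $\gamma(S^r)\ge1-e^{-r\sqrt{\log N}}$.

**Capturing these seeds.** Fix $\epsilon>0$. Choose finitely many $\xi_j\in S$ whose $r$-balls cover $S^r$ up to measure $\epsilon$. Let $V_j$ be the intersection of $B(\xi_j,r)$ with the open Voronoi cell of $\xi_j$. These sets are disjoint and convex, and $\xi_j\in V_j$.

Choose smooth functions $0\le\chi_j\le1$, compactly supported in $V_j$, such that the sets $\{\chi_j=1\}$ have total measure at least $\gamma(S^r)-2\epsilon$. With $\ell(t)=t+R^2t^2$, define
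$$b_t(\zeta)=-\dot\ell\sum_j\chi_j\big(\xi_j+e^{\ell}(\zeta-\xi_j)\big)(\zeta-\xi_j),\qquad u_t(\phi_t(\zeta))=\nabla\phi_t(\zeta)\,b_t(\zeta).$$
By convexity, the $j$th term is supported in $V_j$. So (3) gives
$$|u_t|\le r(1+2R^2t)\,e^{-t-R^2t^2/2}.$$
Every trajectory therefore has cost
$$\mathcal C\le r^2\int_0^\infty\big(2e^{-2t}+8R^4t^2e^{-R^2t^2}\big)dt\le(1+4R)r^2 .$$

If $\chi_j(\xi)=1$, the solution is $y_t=\phi_t\big(\xi_j+e^{-\ell}(\xi-\xi_j)\big)$. By (3), its distance from $\phi_t(\xi_j)$ tends to zero, so $d_\infty\ge\rho$. Thus $\mathrm{NFD}\ge\rho^2(\gamma(S^r)-2\epsilon)$. Take $r=\sqrt{K/(1+4R)}$ and let $\epsilon\to0$. □
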